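# Shared-Sample Methods for Lower-level Constrained Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie, Li and Wen recently treated stochastic bilevel problems with nonlinear lower-level constraints through an augmented Lagrangian penalty. With their penalty parameters, a squared residual $\epsilon$ costs $(\widetilde O(\epsilon^{-5}),\widetilde O(\epsilon^{-7}))$ upper- and lower-level samples. We show that far fewer samples suffice when each is evaluated at many points. For the same function and residual, and with no added regularity, we obtain $(\widetilde O((m+p)\epsilon^{-1}),\widetilde O((m+p)\epsilon^{-3}))$, where $m$ is the upper-level dimension and $p$ is the number of constraints. Both exponents are optimal. We then remove the penalty. Without any constraint qualification, a one-pass method finds a $(\delta,\tau)$-Goldstein-type stationary point of the original problem with $\widetilde O(m\delta^{-3}\tau^{-3})$ samples. For $m\ge1/(\delta\tau)$, we prove a matching lower bound for one-pass methods that make polynomially many gradient evaluations. A factor of order $m$ remains necessary when samples can be stored.

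## 1 Introduction

We study stochastic bilevel optimization with lower-level constraints (LC-BLO). Let $X\subseteq\mathbb R^m$ and $Y\subseteq\mathbb R^n$ be compact and convex. For $x\in X$, the lower level computes
$$y^*(x)=\arg\min_{y\in\mathcal Y(x)}G(x,y),\qquad \mathcal Y(x)=\{y\in Y: H_i(x,y)\le0,\ i=1,\dots,p\},\tag{1.1}$$
and the upper level solves
$$\min_{x\in X}\ \Phi(x):=F(x,y^*(x)).\tag{1.2}$$
The functions $F=\mathbb E_\zeta[f(\cdot\,;\zeta)]$ and $G=\mathbb E_\xi[g(\cdot\,;\xi)]$ are available only through sample gradients, while $H$ is deterministic. This model covers, for example, hyperparameter selection for constrained learners. The *sample complexity* of a method is the pair $(N_\zeta,N_\xi)$ of the numbers of draws of $\zeta$ and $\xi$.

Hessian-free methods for LC-BLO fall into two groups. The first penalizes a lower-level value function, as [13, 25] do in the deterministic case. For a feasible set independent of $x$, Kwon et al. [17] reach a penalty gradient of norm $\tau$ with $\widetilde O(\tau^{-7})$ stochastic gradients, or $\widetilde O(\tau^{-5})$ under mean-square smoothness. Shen et al. [24] allow a merely convex lower level. They find near-KKT points with $\widetilde O(\tau^{-9})$ stochastic gradients, improving to $\widetilde O(\tau^{-7})$ under further conditions. The work closest to ours is that of Nie, Li and Wen [20]. Their penalty function $\Psi$ has two parameters $c_1,c_2$. With $c=\max(c_1,c_2)$, their Theorem 3.4 and Corollary 3.1 give the method SALVF the sample complexity $(\widetilde O(c\epsilon^{-2}),\widetilde O(cc_1^2\epsilon^{-2}))$.

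The second group works with the nonsmooth function $\Phi$ itself. Kornowski et al. [14] find Goldstein stationary points for deterministic problems with linear constraints. Phan and Wang [21] state a dimension-free stochastic extension, which we discuss in Remark 3.3. Cui, Shanbhag and Yousefian [7] smooth a Lipschitz $\Phi$ whose lower-level feasible set is fixed. For a fixed smoothing radius they need $(O(m^4\epsilon^{-2}),O(m^6\epsilon^{-3}))$ samples. For unconstrained lower levels with Lipschitz Hessians, lower bounds of order $\tau^{-6}$ appear in [16, 11].

Two questions remain for the setting of [20]. How many samples does stationarity of $\Psi$ require? What does stationarity of (1.2) itself cost? We address both.

### 1.1 Main contribution

1. We improve the main theorem of [20] under its own assumptions and criterion. With $\mathcal K=\min\{m+p,\,c_1/\epsilon\}$, the sample complexity becomes $(\widetilde O(\mathcal K\epsilon^{-1}),\widetilde O(\mathcal Kc_1^2\epsilon^{-1}))$, and $c_2$ enters only logarithmically (Theorem 3.1). For fixed $m$ and $p$, no estimator has a better dependence on $\epsilon$ or $c_1$ (Proposition 3.1).

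2. We give a penalty-free method for (1.2). It uses $\widetilde O(m\delta^{-3}\tau^{-3})$ samples in one pass, or $\widetilde O(m^2\delta^{-2}\tau^{-2})$ stored samples (Theorem 3.2). It needs neither Slater's condition nor LICQ, and $y^*$ may be discontinuous.

3. We prove lower bounds for methods with polynomially many evaluations (Theorem 3.3). The one-pass rate is optimal jointly in $m,\delta,\tau$, up to logarithms, when $m\ge1/(\delta\tau)$. With stored samples, our bounds differ by a factor of order $m$.

**Table 1.** Sample complexities up to logarithms. Initial gaps and the aspect ratio of $X$ are treated as constants. The last column takes $c_1=\epsilon^{-1}$ and $c_2=\epsilon^{-3}$ as in [20], and $\delta=\tau=\sqrt\epsilon$. SALVF-VR also assumes mean-square smoothness. Rows for $\Phi$ give the total count.

| | Target | Samples (upper, lower) | In terms of $\epsilon$ |
|---|---|---|---|
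| SALVF [20] | $\Psi$ | $c\epsilon^{-2},\ cc_1^2\epsilon^{-2}$ | $\epsilon^{-5},\ \epsilon^{-7}$ |
| SALVF-VR [20] | $\Psi$ | $c^{1.5}\epsilon^{-1.5},\ c^{1.5}c_1^2\epsilon^{-2.5}$ | $\epsilon^{-6},\ \epsilon^{-9}$ |
| **Theorem 3.1** | $\Psi$ | $\mathcal K\epsilon^{-1},\ \mathcal Kc_1^2\epsilon^{-1}$ | $\mathcal K\epsilon^{-1},\ \mathcal K\epsilon^{-3}$ |
| **Lower bound** | $\Psi$ | $\epsilon^{-1},\ c_1^2\epsilon^{-1}$ | $\epsilon^{-1},\ \epsilon^{-3}$ |
| **One pass, tight for $m\ge1/(\delta\tau)$** | $\Phi$ | $m\delta^{-3}\tau^{-3}$ | $m\epsilon^{-3}$ |
| **Stored samples** | $\Phi$ | $m^2\delta^{-2}\tau^{-2}$ | $m^2\epsilon^{-2}$ |
| **Lower bound, stored samples** | $\Phi$ | $m\delta^{-2}\tau^{-2}$ | $m\epsilon^{-2}$ |

Several tools are borrowed. The median rule goes back to [19], and robust gradient estimates that hold uniformly over a net appear in [6]. Multilevel debiasing of minimizers is due to [4, 2] and was applied to bilevel problems in [12]. The outer loop of Algorithm 3 is the online-to-nonconvex conversion of [8], in a constrained form as in [5] (see also [18]). It was combined with smoothing in [15]. Our hard instance is a Bernoulli chain in the sense of [1], and as in [11] only its newest link passes through the lower level. We add a localized chain and a degree-two homogeneous coupling, which together produce the factor $m$.

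### 1.2 Notation

$B(x,r)$ is a closed Euclidean ball, $\mathcal N_C$ is the normal cone of $C$, and $[\cdot]_+$ is the componentwise positive part. We write $\Delta=\sup_X\Phi-\inf_X\Phi$ and $D_Y=\operatorname{diam}Y$. Passing to the affine hull of $X$ if necessary, we fix $x_c,\rho,\kappa$ with
$$B(x_c,\rho)\subseteq X\subseteq B(x_c,\kappa\rho).$$

The symbol $O(\cdot)$ hides $\Delta$, $D_Y$ and the constants of Section 3.1. In statements about $\Psi$, as in [20], it also hides constants depending on $p,\gamma_1,\gamma_2$ and $Z$. The symbol $\widetilde O(\cdot)$ further hides logarithms of $m,c_1,c_2,\operatorname{diam}X$, the initial gap and the inverse accuracies.

## 2 Shared-sample methods

### 2.1 Reformulations and stationarity measures

Let $\mathcal A_\gamma(a,z)=\frac1{2\gamma}(\|[\gamma z+a]_+\|^2-\|\gamma z\|^2)$. This is the augmented Lagrangian term in the form used in the proofs of [20]. For fixed $\gamma_1,\gamma_2>0$, put
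$$E(x,z)=\max_{\lambda\ge0}\min_{w\in Y}\Big\{G(x,w)+\mathcal A_{\gamma_1}(H(x,w),\lambda)-\tfrac{\gamma_2}2\|\lambda-z\|^2\Big\}.$$
Let $Z\subset\mathbb R^p_+$ be a compact box, and let $\mathbf u=(x,y,z)$ range over $\mathcal U=X\times Y\times Z$. The penalty function and the residual of [20] are
$$\Psi=S+P,\qquad S=F+c_1(G-E),\qquad P=\tfrac{c_2}2\|[H]_+\|^2,$$
$$\mathcal R_\Psi(\mathbf u)=\operatorname{dist}\big(0,\nabla\Psi(\mathbf u)+\mathcal N_{\mathcal U}(\mathbf u)\big).$$

The function $\Phi$ is bounded and measurable [23, Theorem 14.37], but it need not be Lipschitz. We therefore use gradients of mollifications, following [9]. Let $\chi$ be the probability density on $\mathbb R^m$ proportional to $[1-\|b\|^2]_+^2$. Extend $\Phi$ by zero outside $X$, set $\Phi_h(x)=\mathbb E_{b\sim\chi}\Phi(x+hb)$, and define
$$\partial_\delta\Phi(x)=\overline{\operatorname{conv}}\{\nabla\Phi_h(x'):h>0,\ B(x',h)\subseteq X\cap B(x,\delta)\},$$
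$$\mathcal R_\delta(x)=\operatorname{dist}\big(0,\partial_\delta\Phi(x)+\mathcal N_X(x)\big).$$
If $\Phi$ is Lipschitz on $X$, then $\nabla\Phi_h(x')=\mathbb E\nabla\Phi(x'+hb)$. In that case $\partial_\delta\Phi(x)$ lies in the Goldstein subdifferential [10], so $\mathcal R_\delta(x)\le\tau$ implies the usual $(\delta,\tau)$-Goldstein stationarity. Our lower bound holds for both notions.

### 2.2 Penalized method with stored samples

We first describe how samples are reused. Let $\mathcal T$ be an $\ell$-Lipschitz map on a compact convex set $V\subset\mathbb R^d$. Let $\widehat{\mathcal T}(v;\omega)$ estimate $\mathcal T(v)$ from a bundle $\omega$ of samples and auxiliary random variables.

Given $\eta>0$, obtain $[v]$ by rounding $v$ to the grid of mesh $\eta/(7\ell\sqrt d)$ and projecting onto $V$. From a list of vectors, let $\mathrm{Med}_\eta$ select the first that lies within $4\eta/7$ of more than half of the list. If there is none, it selects the first vector. For independent bundles $\omega_1,\dots,\omega_N$, set
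$$\widetilde{\mathcal T}(v)=\mathrm{Med}_\eta\big(\widehat{\mathcal T}([v];\omega_1),\dots,\widehat{\mathcal T}([v];\omega_N)\big).\tag{2.1}$$
Because of the rounding, the sample gradients need not be continuous.

We apply (2.1) to the entire inner solver, so that the grid covers only $v=(x,z)$ and not $y$. Define
$$\bar y(x)=\arg\min_{y\in Y}\Psi(x,y,z),\qquad\bar{\mathbf u}(v)=(x,\bar y(x),z),\qquad\mathcal T(v)=\big(L\bar{\mathbf u}(v),\nabla S(\bar{\mathbf u}(v))\big),\tag{2.2}$$
where $L=\Theta(c_1)$ is a Lipschitz constant of $\nabla S$. Put $\gamma=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$ and $\mathcal B(x,w,z)=\mathcal A_\gamma(H(x,w),z)$. Lemma A.1 shows that
$$E(v)=\min_{w\in Y}(G+\mathcal B),\qquad\nabla E(v)=\nabla_v(G+\mathcal B)\big|_{w=w^*(v)},\tag{2.3}$$
where $w^*(v)$ is the minimizer.

The estimator $\widehat{\mathcal T}(v;\omega)$ uses the mini-batch proximal iteration
$$y\leftarrow\arg\min_{y'\in Y}\Big\{\langle\widehat\nabla\varphi(y),y'\rangle+\varrho(y')+\tfrac1{2\alpha}\|y'-y\|^2\Big\}.\tag{2.4}$$
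A run with $(\varphi,\varrho)=(G+F/c_1,P/c_1)$ gives $\hat y$, and a run with $(\varphi,\varrho)=(G,\mathcal B)$ gives $\hat w$. The estimator substitutes $\hat y,\hat w$ for $\bar y,w^*$ in (2.2) and (2.3), using one more mini-batch for $\nabla F$ and $\nabla G$.

**Algorithm 1.** Input: $\mathbf u^0,\eta,K,N$.

1. Draw $\omega_1,\dots,\omega_N$ once.
2. For $k=0,\dots,K-1$:
   - Compute $(L\hat{\mathbf u},d)=\widetilde{\mathcal T}(x^k,z^k)$, and form $\mathcal M(\mathbf u)=\langle d,\mathbf u\rangle+L\|\mathbf u-\hat{\mathbf u}\|^2+P(\mathbf u)$.
   - Minimize $\mathcal M(x^k,\cdot,z^k)$ over $Y$. From that point, run projected gradient descent on $\mathcal M$ until it reaches $\mathbf u^{k+1}$ with $\operatorname{dist}(0,\nabla\mathcal M(\mathbf u^{k+1})+\mathcal N_{\mathcal U}(\mathbf u^{k+1}))\le\eta$.
   - Stop if $L\|\mathbf u^{k+1}-\hat{\mathbf u}\|\le6\eta$.
3. Output the last iterate.

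### 2.3 Penalty-free method

Fix $y_c\in Y$. At a point $x'\in X$, the lower-level iterates are
$$y_1(x')=\operatorname{Proj}_{\mathcal Y(x')}(y_c),\qquad y_{j+1}(x')=\operatorname{Proj}_{\mathcal Y(x')}\Big(y_j(x')-\tfrac1{\mu j}\nabla_yg(x',y_j(x');\xi_j)\Big).\tag{2.5}$$
Let $s(b)=4b/(1-\|b\|^2)$. The next routine estimates $\nabla\Phi_h(x)$ by driving $m$ copies of (2.5) with one stream of samples.

**Algorithm 2.** Input: $x,h,J$ with $B(x,h)\subseteq X$.

1. Independently draw $b_1,\dots,b_m\sim\chi$, a uniform $t\in[0,1]$, and a level $l$. Here $\mathbb P(l=j)=2^{-j}$ for $1\le j\le J$, and $\mathbb P(l=0)=2^{-J}$.
2. Run (2.5) at all the points $x+hb_i$ with the same $\xi_1,\dots,\xi_{2^l-1}$.
3. Draw $\zeta$. With $D(a,a')=\langle\nabla f(a+t(a'-a);\zeta),a'-a\rangle$, let
$$\widehat\Phi(x')=D\big((x,y_c),(x',y_1(x'))\big)+\mathbf 1_{l\ge1}\,2^lD\big((x',y_{2^{l-1}}(x')),(x',y_{2^l}(x'))\big).$$
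4. Output $d=\frac1{mh}\sum_{i=1}^m\widehat\Phi(x+hb_i)\,s(b_i)$.

To keep all evaluations inside $X$, put
$$h=\frac\delta{4\kappa},\qquad\theta=\frac h\rho,\qquad\iota(x)=(1-\theta)x+\theta x_c,\qquad\phi(x)=\frac{\Phi_h(\iota(x))}{1-\theta}.$$
Then $\nabla\phi(x)=\nabla\Phi_h(\iota(x))$, so Algorithm 2 at $\iota(x)$ estimates $\nabla\phi(x)$.

**Algorithm 3.** Input: $x^0,K,M,\alpha$, and $R=\delta/4$.

1. For $k=0,\dots,K-1$:
   - Set $C_k=X\cap B(x^k,R)$ and $x_0=v_1=x^k$.
   - For $t=1,\dots,M$, set $x_t=x_{t-1}+(v_t-x^k)/M$ and draw $\bar x_t$ uniformly from $[x_{t-1},x_t]$. Obtain an estimate $d_t$ of $\nabla\phi(\bar x_t)$, and set $v_{t+1}=\operatorname{Proj}_{C_k}(v_t-\alpha d_t)$.
   - Set $x^{k+1}=x_M$ and $\bar d=\frac1M\sum_td_t$. Choose $\hat x^k\in\arg\min_{v\in C_k}\langle\bar d,v\rangle$.
2. Output $\hat x=\hat x^k$ for a uniformly random $k$.

## 3 Theoretical analysis

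### 3.1 Basic assumptions

**Assumption 3.1 (Smoothness and boundedness).** On $X\times Y$, the gradients of $F,G,H_i$ are Lipschitz with constants $L_F,L_G,L_H$. Moreover $\|\nabla F\|\le M_F$, $\|\nabla G\|\le M_G$, and $|H_i|,\|\nabla H_i\|\le M_H$.

**Assumption 3.2 (Convexity).** For each $x\in X$, the function $G(x,\cdot)$ is $\mu$-strongly convex, every $H_i(x,\cdot)$ is convex, and $\mathcal Y(x)\neq\emptyset$.

**Assumption 3.3 (Stochastic gradients).** The gradients $\nabla f(\cdot\,;\zeta)$ and $\nabla g(\cdot\,;\xi)$ are jointly measurable and unbiased, with variances at most $\sigma_f^2$ and $\sigma_g^2$.

These conditions hold in the setting of [20], where $M_F$ exists by compactness. As there, one sample may be evaluated at several points. We take the deterministic convex subproblems of Section 2 to be solved exactly. They consume no samples, but they are more expensive than the projections used by SALVF.

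### 3.2 Convergence analysis

**Theorem 3.1.** *Suppose Assumptions 3.1–3.3 hold. Let $c_1\ge\max\{1,2L_F/\mu\}$, $c_2>0$, $\epsilon\in(0,1)$ and $\Delta_\Psi\ge\Psi(\mathbf u^0)-\min_{\mathcal U}\Psi$. Then Algorithm 1, or its variant that redraws the bundles in each iteration, returns $\mathbf u$ with $\mathbb E\,\mathcal R_\Psi(\mathbf u)^2\le\epsilon$ using*
$$N_\zeta=\widetilde O\Big(\frac{\mathcal K}\epsilon\Big),\qquad N_\xi=\widetilde O\Big(\frac{\mathcal Kc_1^2}\epsilon\Big),\qquad\mathcal K=\min\Big\{m+p,\ 1+\frac{c_1\Delta_\Psi}\epsilon\Big\}.$$

The proof is in Appendix C.1. A single draw of $\widetilde O(m+p)$ bundles is accurate at every $(x,z)$, so the length of the run no longer affects the number of samples. The known term $P$ is kept exactly in the model, which removes the polynomial dependence on $c_2$.

**Remark 3.1.** For $c_1=\Theta(\epsilon^{-1})$, $c_2=\Theta(\epsilon^{-3})$ and $\Delta_\Psi=O(1)$, the bound $(\epsilon^{-5},\epsilon^{-7})$ of [20] becomes
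$$\big(\min\{(m+p)\epsilon^{-1},\epsilon^{-3}\},\ \min\{(m+p)\epsilon^{-3},\epsilon^{-5}\}\big)$$
up to logarithms. Remark 3.4 of [20] asks whether variance reduction can lower both counts together. Theorem 3.1 lowers both by a different mechanism, without mean-square smoothness. With stored bundles, the number of gradient evaluations is $O(1+c_1\Delta_\Psi/\epsilon)$ times the number of samples.

**Theorem 3.2.** *Suppose Assumptions 3.1–3.3 hold, and let $0<\delta\le\min\{1,\rho\}$ and $\tau\in(0,1]$. Algorithm 3 attains $\mathbb E\,\mathcal R_\delta(\hat x)\le\tau$ in either of the following ways.*

1. *With an independent call of Algorithm 2 at each step, $\mathbb E[N_\zeta+N_\xi]=\widetilde O(\kappa^2m\,\delta^{-3}\tau^{-3})$. Each sample is evaluated at no more than $2m$ points and then discarded.*
2. *With stored bundles combined by (2.1), $\mathbb E[N_\zeta+N_\xi]=\widetilde O(\kappa^2m^2\delta^{-2}\tau^{-2})$.*

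*The hidden constants depend only on $M_F,M_G,\sigma_f,\sigma_g,\mu,D_Y,\Delta$. In both cases the number of evaluations is polynomial in $m,\kappa,1/\delta,1/\tau$.*

The proof is in Appendix C.2. A single perturbation gives an estimator with second moment $\widetilde O(m^2/h^2)$. Sharing the samples among $m$ perturbations reduces this to $\widetilde O(m/h^2)$, however the noise is correlated across points.

**Remark 3.2.** By Lemma B.3, $O(\tau^{-2})$ further steps of (2.5) give a feasible $\hat y\in\mathcal Y(\hat x)$ with $\mathbb E\|\hat y-y^*(\hat x)\|^2\le\tau^2$.

### 3.3 Lower bounds

**Proposition 3.1.** *Let $c_1\ge1$ and $\epsilon\le1/16$. There is a family of instances satisfying Assumptions 3.1–3.3 with universal constants, on which any estimator with $\mathbb E\,\mathcal R_\Psi^2\le\epsilon$ needs $N_\zeta\ge1/(16\epsilon)$ and $N_\xi\ge c_1^2/(16\epsilon)$.*

For problem (1.2), we consider randomized algorithms that know $X,Y$ and make at most $Q$ evaluations at points of $X\times Y$. An evaluation returns either a sample gradient or the entire slices $H(x,\cdot)$ and $\nabla H(x,\cdot)$. Other computation is unrestricted.

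An algorithm is *one-pass* if it fixes all evaluation points of a sample $\xi$ when it draws that sample. This is the multi-point model of [1]. It contains SALVF, SALVF-VR and the method of Theorem 3.2.1.

**Theorem 3.3.** *There are universal constants $c_0,C>0$ with the following property. Let $\Lambda=\log(8m(Q+1))$, $m\ge C\Lambda$, and $\delta,\tau\in(0,1]$ with $\delta\tau\le c_0$. Consider the instances satisfying Assumptions 3.1–3.3 in which $n=2$, $p=1$, $X$ is a ball of radius at least $\delta$, $\mu\ge1/2$, and all other constants, including $D_Y$ and $\Delta$, are at most $C$. If an algorithm attains $\mathbb E\,\mathcal R_\delta(\hat x)\le\tau$ on all of them, then on one of them*
$$\mathbb EN_\xi\ge\frac{c_0\,m}{\Lambda\delta^2\tau^2}.$$
*If the algorithm is one-pass, then on one of them*
$$\mathbb EN_\xi\ge\frac{c_0\,m}{\Lambda\delta^2\tau^2}\min\Big\{\frac m\Lambda,\frac1{\delta\tau}\Big\}.$$

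The proof is in Appendix D. The algorithm must discover hidden directions one at a time. Wherever the next direction matters, a query has a component of only $\widetilde O(\delta/\sqrt m)$ along it. That direction then contributes order $\tau$ to $\nabla\Phi$, but only $\widetilde O(\delta\tau/\sqrt m)$ to $\nabla G$, so noise can conceal it.

**Remark 3.3.** The hard instances satisfy Slater's condition and LICQ. For $\delta\ge\tau$, both hold with universal constants and $y^*$ is $C$-Lipschitz. In that range the constraint can even be deleted (Appendix D.2). Hence Lipschitz gradients, strong convexity, LICQ, a Lipschitz solution map and bounded variance do not imply any bound free of $m$. A dimension-free bound such as the one stated in [21] requires further regularity in this model.

## 4 Conclusion

Evaluating each sample at many points gives the optimal dependence on accuracy and penalty for the reformulation of [20]. It also determines, up to logarithms, the one-pass sample complexity of the original problem in high dimension. These results count samples rather than running time, and we report no experiments. The optimal power of $m$ with stored samples remains open for both criteria.

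## Appendix A Analysis on the reformulations

**Lemma A.1.** *Identity (2.3) holds. If $c_1\ge\max\{1,2L_F/\mu\}$, then $\nabla S$ is $O(c_1)$-Lipschitz, and the map $\mathcal T$ in (2.2) is $O(c_1(1+c_2))$-Lipschitz.*

*Proof.* Maximizing coordinatewise gives
$$\mathcal A_\gamma(a,z)=\max_{\nu\ge0}\{\langle\nu,a\rangle-\tfrac\gamma2\|\nu-z\|^2\}.$$
Thus $\mathcal A_\gamma$ is convex and nondecreasing in $a$, and concave in $z$. Since $Y$ is compact, the minimax theorem lets us exchange $\max_\lambda$ and $\min_w$ in the definition of $E$. For $\nu,z\ge0$,
$$\min_{\lambda\ge0}\big\{\tfrac{\gamma_1}2\|\nu-\lambda\|^2+\tfrac{\gamma_2}2\|\lambda-z\|^2\big\}=\tfrac\gamma2\|\nu-z\|^2,$$
because the unconstrained minimizer is a convex combination of $\nu$ and $z$. This proves the formula for $E$. Danskin's theorem gives the formula for $\nabla E$.

Suppose a function is $\mu'$-strongly convex on $Y$ and its gradient is $L'$-Lipschitz in a parameter. Adding the optimality inequalities at two parameter values shows that its minimizer is $(L'/\mu')$-Lipschitz.

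The function $G+\mathcal B$ is $\mu$-strongly convex in $w$ and has an $O(1)$-Lipschitz gradient. Hence $w^*$ and $\nabla E$ are $O(1)$-Lipschitz, and $\nabla S$ is $O(c_1)$-Lipschitz. The function $\Psi$ is $(c_1\mu/2)$-strongly convex in $y$ and has an $O(c_1+c_2)$-Lipschitz gradient. Hence $\bar y$ is $O(1+c_2)$-Lipschitz. ∎

**Lemma A.2.** *For $b\sim\chi$, we have $\mathbb Es(b)=0$ and $\mathbb E\|s(b)\|^2\le10m^2$. For every square-integrable $\varphi$,*
$$\|\mathbb E[\varphi(b)s(b)]\|^2\le10m\,\mathbb E\varphi(b)^2.\tag{A.1}$$
*On the set $\{x:B(x,h)\subseteq X\}$, we have $\nabla\Phi_h(x)=h^{-1}\mathbb E[\Phi(x+hb)s(b)]$. There this gradient has norm $O(\sqrt m/h)$ and is $O(m^2/h^2)$-Lipschitz.*

*Proof.* The variable $\|b\|^2$ has the distribution $\mathrm{Beta}(m/2,3)$. Therefore
$$\mathbb E\|s\|^2=16\,\frac{\mathrm B(m/2+1,1)}{\mathrm B(m/2,3)}=2m(m+4).$$
By rotational symmetry, $\mathbb Es=0$ and $\mathbb Ess^\top=2(m+4)I\preceq10mI$. The Cauchy–Schwarz inequality in each direction gives (A.1).

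The density $\chi$ is continuously differentiable, with $-\nabla\chi=\chi s$. Differentiating the convolution gives the gradient formula, in which $\Phi$ may be replaced by $\Phi-\inf_X\Phi$. The norm bound then follows from (A.1). Finally, $\nabla\chi$ is $8\chi(0)$-Lipschitz and supported in $B(0,1)$, and $8\chi(0)\operatorname{vol}B(0,1)=(m+2)(m+4)$. This gives the Lipschitz bound. ∎

## Appendix B Analysis on the inner loops

**Lemma B.1.** *In (2.1), suppose $\mathbb E\|\widehat{\mathcal T}(v;\omega)-\mathcal T(v)\|^2\le(\eta/7)^2$ for each $v\in V$. For a fixed $v$, the bound $\|\widetilde{\mathcal T}(v)-\mathcal T(v)\|\le\eta$ fails with probability at most $e^{-N/8}$. It holds for all $v\in V$ simultaneously with probability at least $1-\beta$ if*
$$N\ge8d\log\big(2+7\ell\sqrt d\operatorname{diam}(V)/\eta\big)+8\log(1/\beta).$$

*Proof.* Call an estimate good if it is within $2\eta/7$ of $\mathcal T([v])$. Each estimate is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good except with probability $e^{-N/8}$.

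In that case every good estimate qualifies for selection, and every qualifying estimate is within $4\eta/7$ of a good one. The selected vector is thus within $6\eta/7$ of $\mathcal T([v])$. Also $\|\mathcal T([v])-\mathcal T(v)\|\le\eta/7$.

The map $v\mapsto[v]$ takes at most $(2+7\ell\sqrt d\operatorname{diam}(V)/\eta)^d$ values, so a union bound proves the last claim. ∎

**Lemma B.2.** *For $\mathcal T$ in (2.2) and $\eta\le1$, the hypothesis of Lemma B.1 holds with bundles of $(\widetilde O(\eta^{-2}),\widetilde O(c_1^2\eta^{-2}))$ samples.*

*Proof.* In both runs of (2.4), $\varrho$ is convex, $\varphi$ is $(\mu/2)$-strongly convex, and $\nabla\varphi$ is $L'$-Lipschitz with $L'=L_F+L_G$. Take $\alpha=\mu/(2L'^2)$. Use batches of $r$ samples of $\zeta$ and $\lceil c_1^2r\rceil$ samples of $\xi$. Then $\widehat\nabla\varphi$ has variance $O(1/(c_1^2r))$.

The minimizer $y^\circ$ of $\varphi+\varrho$ over $Y$ is a fixed point of the noise-free step, and the proximal map is nonexpansive. Hence one step from $y$ to $y^+$ satisfies
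$$\mathbb E\|y^+-y^\circ\|^2\le\Big(1-\frac{\mu^2}{4L'^2}\Big)\mathbb E\|y-y^\circ\|^2+O\Big(\frac1{c_1^2r}\Big).$$
After $O(\log(2c_1r))$ steps, both $\hat y$ and $\hat w$ have mean squared error $O(1/(c_1^2r))$.

The expressions in (2.2) and (2.3) make $\mathcal T$ an $O(c_1)$-Lipschitz function of $(\bar y,w^*)$. The last mini-batch adds variance $O(1/r)$. The total mean squared error is therefore $O(1/r)$, and $r=O(\eta^{-2})$ suffices. ∎

The next estimate is standard [22]. We include the proof to show that it does not depend on the constraints.

**Lemma B.3.** *With $A=(M_G^2+\sigma_g^2)/\mu^2$, the iterates (2.5) satisfy $e_j:=\mathbb E\|y_j(x')-y^*(x')\|^2\le2A/j$.*

*Proof.* For $y\in\mathcal Y(x')$, optimality and strong convexity give $\langle\nabla_yG(x',y),y-y^*\rangle\ge\mu\|y-y^*\|^2$. Thus $e_1,e_2\le A$, and $e_{j+1}\le(1-2/j)e_j+A/j^2$. For $j\ge2$, induction gives $e_{j+1}\le A(2j-3)/j^2\le2A/(j+1)$. ∎

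**Lemma B.4.** *Let $h\le1$. Algorithm 2 uses one sample of $\zeta$ and at most $J$ samples of $\xi$ in expectation. Its output satisfies*
$$\|\mathbb Ed-\nabla\Phi_h(x)\|\le\frac{M_F\sqrt{20mA}}h\,2^{-J/2},\qquad\mathbb E\|d\|^2\le\frac{20mV_J}{h^2},$$
*where $V_J=2(M_F^2+\sigma_f^2)(1+D_Y^2+12AJ)$.*

*Proof.* The expected number of samples of $\xi$ is at most $\sum_{j=1}^J2^{-j}2^j=J$.

For fixed $a,a'$, we have $\mathbb ED(a,a')=F(a')-F(a)$ and $\mathbb ED(a,a')^2\le(M_F^2+\sigma_f^2)\|a'-a\|^2$. Fix $x'\in B(x,h)$. The sum over the levels telescopes:
$$\mathbb E\widehat\Phi(x')=\mathbb EF(x',y_{2^J}(x'))-F(x,y_c).$$
By Lemma B.3, this is within $M_F\sqrt{2A}\,2^{-J/2}$ of $\Phi(x')-F(x,y_c)$. The bias bound follows from $\mathbb Es=0$ and (A.1).

Lemma B.3 also gives $\mathbb E\|y_{2^j}-y_{2^{j-1}}\|^2\le12A2^{-j}$, so $\mathbb E\widehat\Phi(x')^2\le V_J$. Now condition on $l,t,\zeta$ and the stream of $\xi$. The function $\widehat\Phi$ is then fixed, and the $m$ summands of $d$ are independent and identically distributed. By (A.1),
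$$h^2\,\mathbb E_b\|d\|^2\le10m\,\mathbb E_b\widehat\Phi(x+hb)^2+\frac1m\mathbb E_b\big[\widehat\Phi(x+hb)^2\|s(b)\|^2\big].$$
By Fubini's theorem, each term on the right has expectation at most $10mV_J$. ∎

## Appendix C Analysis on the outer loops

### C.1 Proof of Theorem 3.1

Set $\eta=\sqrt\epsilon/30$ and $K=\lfloor L\Delta_\Psi/(3\eta^2)\rfloor+1$. Let $M_\Psi=O(c_1+c_2)$ bound both $1$ and $\|\nabla\Psi\|$ on $\mathcal U$, and put $\beta=\epsilon/(2M_\Psi^2)$.

Write $\bar{\mathbf u}=\bar{\mathbf u}(x^k,z^k)$. By Lemmas A.1, B.1 and B.2, $N=\widetilde O(m+p)$ stored bundles ensure, with probability at least $1-\beta$, that every iteration satisfies
$$L\|\hat{\mathbf u}-\bar{\mathbf u}\|\le\eta,\qquad\|d-\nabla S(\bar{\mathbf u})\|\le\eta.\tag{C.1}$$
The same holds if $\lceil8\log(K/\beta)\rceil$ new bundles are drawn in each iteration. The cheaper of the two options has the stated sample counts.

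The model $\mathcal M$ has an $O(c_1+c_2)$-Lipschitz gradient. Projected gradient descent with the reciprocal step size decreases $\mathcal M$ and meets its stopping test after polynomially many steps, without samples. Because of the initial minimization over $y$, we have $\mathcal M(\mathbf u^{k+1})\le\mathcal M(\bar{\mathbf u})$.

Assume (C.1) and let $t=L\|\mathbf u^{k+1}-\hat{\mathbf u}\|$. Then $L\|\mathbf u^{k+1}-\bar{\mathbf u}\|\le t+\eta$. The model inequality and the smoothness of $S$ give
$$\langle d,\mathbf u^{k+1}-\bar{\mathbf u}\rangle+P(\mathbf u^{k+1})-P(\bar{\mathbf u})\le\frac{\eta^2-t^2}L,$$
$$S(\mathbf u^{k+1})-S(\bar{\mathbf u})\le\langle d,\mathbf u^{k+1}-\bar{\mathbf u}\rangle+\frac{\eta(t+\eta)}L+\frac{(t+\eta)^2}{2L}.$$
Adding these and using $\Psi(\bar{\mathbf u})\le\Psi(\mathbf u^k)$ yields
$$L\big(\Psi(\mathbf u^{k+1})-\Psi(\mathbf u^k)\big)\le-\tfrac12t^2+2\eta t+\tfrac52\eta^2.$$
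The right side is below $-3\eta^2$ when $t>6\eta$. So the test $t\le6\eta$ succeeds within $K$ iterations.

At that iteration,
$$\|\nabla\Psi(\mathbf u^{k+1})-\nabla\mathcal M(\mathbf u^{k+1})\|\le\|\nabla S(\mathbf u^{k+1})-d\|+2t\le3t+2\eta.$$
Hence $\mathcal R_\Psi(\mathbf u^{k+1})\le21\eta$. Including the failure event, $\mathbb E\,\mathcal R_\Psi^2\le441\eta^2+\beta M_\Psi^2\le\epsilon$. ∎

### C.2 Proof of Theorem 3.2

The following lemma adapts the argument of [8, 5] to biased estimates.

**Lemma C.1.** *Suppose that, conditionally on the past and on $\bar x_t$, we have $\|\mathbb Ed_t-\nabla\phi(\bar x_t)\|\le\epsilon_d$ and $\mathbb E\|d_t\|^2\le\sigma_d^2$. With $\alpha=R/(\sigma_d\sqrt M)$, Algorithm 3 satisfies*
$$\mathbb E\,\mathcal R_\delta(\hat x)\le\frac{8\Delta}{K\delta}+\frac{2\sigma_d}{\sqrt M}+2\epsilon_d.$$

*Proof.* For $x\in X$ and $\|b\|\le1$, the point $\iota(x)+hb=(1-\theta)x+\theta(x_c+\rho b)$ lies in $X$. Its distance from $x$ is at most $2\kappa h=\delta/2$. In block $k$, the points $\bar x_t$ and $\hat x^k$ lie in $C_k$, whose diameter is at most $\delta/2$. Hence
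$$\bar g:=\frac1M\sum_t\nabla\phi(\bar x_t)\in\partial_\delta\Phi(\hat x^k).$$
Orthogonality of martingale differences gives $\mathbb E\|\bar d-\bar g\|\le\sigma_d/\sqrt M+\epsilon_d$.

Let $\Gamma_k=\langle\bar d,x^k-\hat x^k\rangle\ge0$. Since $x^k\in X\cap\operatorname{int}B(x^k,R)$, the optimality of $\hat x^k$ gives
$$-\bar d=\mathbf n+\lambda(\hat x^k-x^k),\qquad\mathbf n\in\mathcal N_X(\hat x^k),\quad\lambda\ge0,$$
where $\lambda=0$ unless $\|\hat x^k-x^k\|=R$. Taking the inner product with $\hat x^k-x^k$ shows that $\Gamma_k\ge\lambda R^2$. Thus $\|\bar d+\mathbf n\|\le\Gamma_k/R$, and
$$\mathbb E\,\mathcal R_\delta(\hat x^k)\le\mathbb E\Gamma_k/R+\sigma_d/\sqrt M+\epsilon_d.\tag{C.2}$$

Nonexpansiveness of the projection gives, for every $v\in C_k$ and along every sample path,
$$\sum_t\langle d_t,v_t-v\rangle\le\frac{R^2}{2\alpha}+\frac\alpha2\sum_t\|d_t\|^2.$$
Take $v=\hat x^k$. Since $\bar x_t$ is uniform on its segment,
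$$\mathbb E[\phi(x^{k+1})-\phi(x^k)]=\frac1M\sum_t\mathbb E\langle\nabla\phi(\bar x_t),v_t-x^k\rangle\le-\mathbb E\Gamma_k+\frac{R\sigma_d}{\sqrt M}+R\epsilon_d.$$
As $\theta\le1/4$, the oscillation of $\phi$ on $X$ is at most $2\Delta$. Summing over $k$ and substituting into (C.2) proves the lemma. ∎

For part 1, choose $J=\widetilde O(1)$ so that the bias in Lemma B.4 is at most $\tau/6$. Then $\sigma_d^2=\widetilde O(\kappa^2m/\delta^2)$. Take $K=1+\lfloor24\Delta/(\delta\tau)\rfloor$ and $M=\lceil36\sigma_d^2/\tau^2\rceil$. Lemma C.1 gives $\mathbb E\,\mathcal R_\delta\le\tau$. The expected number of samples is at most $KM(J+1)=\widetilde O(\kappa^2m\delta^{-3}\tau^{-3})$.

For part 2, apply (2.1) to $\mathcal T=\nabla\phi$ on $X$, with $\eta=\tau/12$. By Lemma A.2, this map is $O(m^2/h^2)$-Lipschitz and bounded by some $M_\phi=O(\sqrt m/h)$ with $M_\phi\ge1$.

Let $\widehat{\mathcal T}$ average $\widetilde O(\kappa^2m\delta^{-2}\tau^{-2})$ independent calls of Algorithm 2, with $J$ chosen so that the bias is at most $\eta/14$. Its mean squared error is then at most $(\eta/7)^2$. The random draws of these calls do not depend on the evaluation point, so they can be stored as a bundle.

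By Lemma B.1 with $\beta=\tau/(2M_\phi)$, a total of $\widetilde O(m)$ bundles makes $\widetilde{\mathcal T}$ uniformly $\eta$-accurate with probability at least $1-\beta$. Condition on such bundles. Lemma C.1 with $\epsilon_d=\tau/12$ and $\sigma_d=M_\phi+1$ gives $\mathbb E\,\mathcal R_\delta\le\tau/2$ for polynomial $K$ and $M$, with no further samples.

For any bundles we have $\mathcal R_\delta(\hat x)\le M_\phi$, because $\nabla\phi(\hat x)\in\partial_\delta\Phi(\hat x)$. The failure event therefore contributes at most $\tau/2$. In both parts $2^J$ is polynomial, and so is the number of evaluations. ∎

## Appendix D Analysis on the lower bounds

Auxiliary symbols in this appendix are local to it.

### D.1 Proof of Proposition 3.1

Take $Y=[-3,3]$, $H\equiv-1$, $f=\zeta y$ and $g=y^2/2+\xi y$. Let $\zeta\sim N(a,1)$ and $\xi\sim N(b,1)$ with $|a|,|b|\le1$.

The derivative $\partial_y\Psi=a+c_1(b+y)$ is positive at $y=3$ and negative at $y=-3$. Hence $\mathcal R_\Psi\ge|a+c_1b+c_1y|$ on all of $\mathcal U$. The output thus provides an estimate $-c_1y$ of $a+c_1b$ with mean squared error at most $\epsilon$.

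Thresholding this estimate at $2\sqrt\epsilon$ distinguishes $(a,b)=(0,0)$ from each of $(4\sqrt\epsilon,0)$ and $(0,4\sqrt\epsilon/c_1)$, with error probabilities at most $1/4$. By Pinsker's inequality, both Kullback–Leibler divergences are at least $1/2$. They equal $8\epsilon N_\zeta$ and $8\epsilon N_\xi/c_1^2$, respectively. ∎

### D.2 The hard instance

Below, $C$ denotes universal constants. Fix two smooth functions:

- $\vartheta:\mathbb R\to[0,1]$ is nonincreasing, equals $1$ on $(-\infty,0]$, and vanishes on $[1,\infty)$.
- $b$ is nondecreasing on $(-\infty,3]$, is constant on $(-\infty,-2]$, equals $4s$ on $[-1,3]$, and vanishes on $[4,\infty)$.

For orthonormal $e_1,\dots,e_T\in\mathbb R^m$, write $s_i=\langle e_i,x\rangle$. For $\varrho_0\ge1$, define
$$\varrho(x)=\|x\|^2-\sum_is_i^2\big(1-\vartheta(s_i-1)\big),$$
$$a_j(x)=\vartheta\Big(\frac{\varrho(x)}{\varrho_0}-1\Big)\,\vartheta\Big(\sum_{i<j}[6-s_i]_+^2\Big),\qquad q_j=-a_j\,b(s_j),\qquad q=\sum_jq_j.$$

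The functions $\varrho/\varrho_0$ and $\sum_{i<j}[6-s_i]_+^2$ are nonnegative and have $C$-Lipschitz gradients. Any such function $\varphi$ satisfies $\|\nabla\varphi\|^2\le2C\varphi$. Its gradient is therefore bounded wherever the cutoff varies. Hence $a_j$ has a bounded and Lipschitz gradient, with universal constants.

The support of $q_j$ lies in $\{s_j\le4,\ s_i\ge5\text{ for all }i<j\}$, and these closed sets are pairwise disjoint. So $|q|$, $\|\nabla q\|$ and the Lipschitz constant of $\nabla q$ are at most a universal $C_0$, independently of $\varrho_0$. Set $\varrho_0=(C_0+1)^2$.

Fix a smooth nondecreasing $\Gamma$ that vanishes on $(-\infty,2]$, is constant on $[7,\infty)$, and has $\Gamma'\ge C_0+7$ on $[3,6]$. With $C_1=\max\Gamma'+C_0+1$, put
$$W(x)=\tfrac12\|x\|^2-\sum_i\Gamma(s_i),\qquad\Phi_0=W+q,\qquad X_0=B(0,C_1\sqrt T).$$
The gradient $\nabla\Phi_0$ is $L_0$-Lipschitz for a universal $L_0\ge1$. On $X_0$ we have $|W|\le CT$ and $\|\nabla W\|\le C\sqrt T$.

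**Lemma D.1.** *If $x\in X_0$ and $s_T<1$, then $\operatorname{dist}(0,\nabla\Phi_0(x)+\mathcal N_{X_0}(x))\ge1$.*

*Proof.* On the boundary of $X_0$, the choice of $C_1$ gives $\langle\nabla\Phi_0,x/\|x\|\rangle\ge1$. Adding a normal vector can only increase this component. In the interior there are three cases.

1. Some $s_i$ lies in $[3,6]$. Then $\langle\nabla\Phi_0,e_i\rangle\le6-(C_0+7)+C_0=-1$.
2. We have $\varrho(x)\ge\varrho_0$. Let $x'=x-\sum_{i:s_i\ge2}s_ie_i$. Then $\|x'\|^2\ge\varrho(x)$ and $\langle\nabla W,x'\rangle=\|x'\|^2$. Hence $\langle\nabla\Phi_0,x'/\|x'\|\rangle\ge\sqrt{\varrho_0}-C_0=1$.
3. Neither case holds. Let $j$ be the first index with $s_j<3$. Then $s_i>6$ for $i<j$, so $q=-b(s_j)$ near $x$. Thus $\langle\nabla\Phi_0,e_j\rangle\le s_j-b'(s_j)$. This is at most $-1$ both for $s_j\in[-1,3)$ and for $s_j<-1$. ∎

**Scaling.** Put
$$\lambda=2L_0\delta,\qquad X=\lambda X_0,\qquad\bar W(x)=8\tau\lambda W(x/\lambda),\qquad\bar q(x)=8\tau\lambda\,q(x/\lambda),$$
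$$\nu=2\sqrt{\Lambda/m},\qquad r=64\sqrt{2\varrho_0}\,\tau\lambda\nu.$$
Let $1\le T\le c'\min\{m/\Lambda,1/(\delta\tau)\}$. For a small universal $c'$, this ensures
$$T\le m/2,\qquad\nu C_1\sqrt T<1,\qquad r\le1,\qquad|\bar W|,|\bar q|\le1\ \text{ on }X.\tag{D.1}$$
Moreover $|\bar q|\le C\delta\tau$, $\|\nabla\bar q\|\le C\tau$ and $\|\nabla\bar W\|\le C\sqrt{\tau/\delta}$. Both gradients are $(C\tau/\delta)$-Lipschitz.

**The two levels.** Let $\psi(a,t)=a^3t/(a^2+t^2)$, with $\psi(0,0)=0$. This function is homogeneous of degree two and smooth away from the origin, so $\nabla\psi$ is $L_\psi$-Lipschitz for a universal $L_\psi$. Direct differentiation gives
$$\partial_t\psi=\frac{a^3(a^2-t^2)}{(a^2+t^2)^2},\qquad\partial_a\psi=\frac{a^2t(a^2+3t^2)}{(a^2+t^2)^2},\qquad\|\nabla\psi(a,t)\|\le2|a|.\tag{D.2}$$
Fix $\beta_0\in(0,1)$ so small that $\beta_1:=\beta_0(1+\beta_0^2)^2/(1-\beta_0^2)$ is at most $1/(2L_\psi)$. For a function $a(x)$, write
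$$G_a(x,y)=\tfrac12y_1^2-\beta_1\psi(a(x),y_1)+\tfrac12(y_2+3)^2.$$
The instance is
$$Y=[-2,2]^2,\qquad f=F=y_1/\beta_0+y_2,\qquad G=G_{\bar q},\qquad H=\min\{1,\delta/\tau\}\,(\bar W(x)-y_2).$$

The function $G$ is $\frac12$-strongly convex in $y$, and $\nabla_yG$ is $C$-Lipschitz. By (D.2), the map $\nabla_xG=-\beta_1\partial_a\psi\,\nabla\bar q$ has Lipschitz constant at most $C\tau+C\delta\tau\cdot\tau/\delta\le C$. The other bounds in Assumption 3.1 follow directly from the scaling estimates.

By (D.2) and the choice of $\beta_1$, the derivative $\partial_{y_1}G$ vanishes at $y_1=\beta_0\bar q(x)$. Also $G$ increases in $y_2$ on $Y$. Therefore
$$y^*(x)=(\beta_0\bar q(x),\bar W(x)),\qquad\Phi(x)=8\tau\lambda\,\Phi_0(x/\lambda),\qquad\Delta\le4.$$
Over a distance $\delta$, the gradient $\nabla\Phi$ changes by at most $4\tau$. Lemma D.1 then gives
$$\langle e_T,x\rangle<\lambda\quad\Longrightarrow\quad\mathcal R_\delta(x)\ge4\tau,\tag{D.3}$$
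and the same holds for the Goldstein residual.

**The noise.** Let $\tilde q=\bar q\,(1-\vartheta(|\bar q|/r-1))$. This function vanishes where $|\bar q|\le r$ and equals $\bar q$ where $|\bar q|\ge2r$. It satisfies $|\tilde q|\le|\bar q|$ and $\|\nabla\tilde q\|\le C$. With $\pi=r^2$ and $\xi\sim\mathrm{Bernoulli}(\pi)$, set
$$g(\cdot\,;\xi)=G_{\tilde q}+\frac\xi\pi\,(G_{\bar q}-G_{\tilde q}).$$
Its gradient is unbiased. The vector $\nabla(G_{\bar q}-G_{\tilde q})$ vanishes where $|\bar q|>2r$. Elsewhere its norm is at most $Cr$, by (D.2). The variance is thus at most $C^2r^2/\pi=C^2$.

When $\delta\ge\tau$, one may instead delete $y_2$ and $H$ and take $F=y_1/\beta_0+\bar W(x)$. This leaves $\Phi$, the universal bounds and the argument below unchanged, as claimed in Remark 3.3.

### D.3 Proof of Theorem 3.3

Let $\Pi_j$ be the projection onto the orthogonal complement of $e_1,\dots,e_{j-1}$. Call $x\in X$ *$j$-good* if
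$$|\langle e_i,x\rangle|\le\nu\|\Pi_jx\|\quad\text{for all }i\ge j.$$
By (D.1), such a point has $|\langle e_i,x\rangle|<\lambda$ for all $i\ge j$.

**Lemma D.2.** *At a $j$-good point, the answers for $H$, for $f$ and for $g(\cdot\,;0)$ are fixed functions of the query and $e_1,\dots,e_{j-1}$. The answer for $g(\cdot\,;1)$ is a fixed function of the query and $e_1,\dots,e_j$.*

*Proof.* Evaluate the unscaled functions at $x/\lambda$. Near that point, $s_i<1$ for $i\ge j$. These indices therefore drop out of $W$ and $\varrho$, and $q_i=0$ for $i>j$. Locally, the functions $W$, $a_j$ and $q_1,\dots,q_{j-1}$ involve only $e_1,\dots,e_{j-1}$, while $q_j$ also involves $e_j$. This proves every claim except the one for $g(\cdot\,;0)=G_{\tilde q}$.

For that claim there are two cases, and $e_1,\dots,e_{j-1}$ determine which one occurs.

If $a_j=0$ at the point, then $\nabla a_j=0$ there, since $a_j\ge0$. So $q_j$ contributes to neither the value nor the gradient of $q$, and the answer does not involve $e_j$.

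If $a_j>0$, then $s_i>5$ for $i<j$. Hence $q=q_j$ at the point, and $\|\Pi_jx/\lambda\|^2=\varrho<2\varrho_0$. Goodness gives $|s_j|\le\nu\sqrt{2\varrho_0}$, so $|\bar q(x)|\le32\tau\lambda|s_j|\le r/2$. Thus $\tilde q$ vanishes near $x$, and the answer involves no hidden direction. ∎

Consider first a one-pass algorithm. Take $T=\lfloor c'\min\{m/\Lambda,1/(\delta\tau)\}\rfloor$, which is at least $1$ for suitable $c_0$ and $C$ in the theorem. Draw the frame $(e_i)$ uniformly at random.

Call a sample with $\xi=1$ a success. Phase $j$ starts once the evaluations of success $j-1$ have been answered, and it includes the evaluations of success $j$. Define a simulated run that answers every query in phase $j$ by the formulas of Lemma D.2, whether or not the point is good. Stop it when the $T$-th success is drawn. Regard the output as one more query, so that there are at most $Q+1$ queries.

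Condition on the algorithm's seed and on the Bernoulli sequence. In the simulated run, the event that query $t$ falls in phase $j$ is determined by $e_1,\dots,e_{j-1}$. On that event, so is the query itself. This uses the one-pass property: the evaluation points of success $j$ are fixed before any of its answers is seen.

Given $e_1,\dots,e_{j-1}$, each $e_i$ with $i\ge j$ is uniform on the unit sphere of a space of dimension $d\ge m/2$. For such a vector $e$ and a fixed $v$ in that space, the spherical cap bound [3, Lemma 2.2] states that
$$\mathbb P(|\langle e,v\rangle|>\nu\|v\|)\le2e^{-d\nu^2/2}\le2e^{-\Lambda}.$$
So some simulated query fails to be good for its phase with probability at most $2T(Q+1)e^{-\Lambda}\le1/4$. Outside this event, the simulated and real runs agree until the $T$-th success.

Suppose $\mathbb EN_\xi\le T/(4\pi)$ on every instance. The decision to draw a sample precedes its outcome, so the expected number of successes is $\pi\mathbb EN_\xi\le T/4$. By Markov's inequality, the real run has $T$ or more successes with probability at most $1/4$.

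With probability at least $1/2$, its output is therefore $j$-good for some $j\le T$. By (D.3), $\mathbb E\,\mathcal R_\delta(\hat x)\ge2\tau$ on average over the frame, which contradicts the guarantee. Hence some instance has $\mathbb EN_\xi>T/(4\pi)$. Since $1/\pi=\Theta(m/(\Lambda\delta^2\tau^2))$, this is the one-pass bound.

For an arbitrary algorithm, take $T=1$. The simulation stops when the first success is drawn. Until then every stored sample equals $0$, so the one-pass property is not needed. The same argument gives $\mathbb EN_\xi>1/(4\pi)$ on some instance. ∎

## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[2] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

[3] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

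[4] J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

[5] G. Buzaglo, G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

[6] Y. Chen, L. Su, J. Xu. Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. *Proc. ACM Meas. Anal. Comput. Syst.*, 2017.

[7] S. Cui, U. Shanbhag, F. Yousefian. Complexity guarantees for an implicit smoothing-enabled method for stochastic MPECs. arXiv:2104.08406, 2021.

[8] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

[9] Y. Ermoliev, V. Norkin, R. Wets. The minimization of semicontinuous functions: mollifier subgradients. *SIAM Journal on Control and Optimization*, 1995.

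[10] A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 1977.

[11] Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.

[12] Y. Hu, J. Wang, Y. Xie, A. Krause, D. Kuhn. Contextual stochastic bilevel optimization. *NeurIPS*, 2023.

[13] L. Jiang, Q. Xiao, V. Tenorio, F. Real-Rojas, A. Marques, T. Chen. A primal-dual-assisted penalty approach to bilevel optimization with coupled constraints. arXiv:2406.10148, 2024.

[14] G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, S. Sra. First-order methods for linearly constrained bilevel optimization. *NeurIPS*, 2024.

[15] G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.

[16] J. Kwon, D. Kwon, H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. *ICML*, 2024.

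[17] J. Kwon, D. Kwon, S. Wright, R. Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. *ICLR*, 2024.

[18] M. Li, T. Tsuchiya, K. Yamanishi. Composite online-to-nonconvex conversion with optimal oracle complexity. arXiv:2610.12328, 2026.

[19] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[20] H. Nie, J. Li, Z. Wen. An augmented Lagrangian value function method for lower-level constrained stochastic bilevel optimization. arXiv:2509.24249, 2025.

[21] C. Phan, K. Wang. Bridging constraints and stochasticity: a fully first-order method for stochastic bilevel optimization with linear constraints. arXiv:2511.09845, 2025.

[22] A. Rakhlin, O. Shamir, K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.

[23] R. T. Rockafellar, R. Wets. *Variational Analysis*. Springer, 2009.

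[24] Y. Shen, Y. He, W. Wang, Q. Lin. Penalty-based first-order methods for bilevel optimization with minimax and constrained lower-level problems. arXiv:2605.08006, 2026.

[25] W. Yao, C. Yu, S. Zeng, J. Zhang. Constrained bi-level optimization: proximal Lagrangian value function approach and Hessian-free algorithm. arXiv:2401.16164, 2024.
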